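# A short proof by cumulants of the weak convergence rate of recursive Bernstein distribution estimators

Claude

*Autonomous unpublished manuscript*

**Résumé.** Cette note donne une preuve courte du théorème de Jmaei et Slaoui sur la loi limite ponctuelle de leur estimateur récursif d'une fonction de répartition. Leurs hypothèses sont conservées : fonction de répartition de classe $C^2$ sur $[0,1]$, pas et ordres à variation régulière (à l'arrondi près pour les ordres), et minoration asymptotique du pas. Chaque cumulant de l'erreur normalisée vérifie sa propre récurrence linéaire. Un seul passage à la limite fournit les deux parties du théorème et la convergence de tous les moments.

**Mots clés :** Fonction de répartition ; Approximation stochastique ; Polynôme de Bernstein ; Cumulants.

**Abstract.** This note gives a short proof of the theorem of Jmaei and Slaoui on the pointwise limit law of their recursive distribution estimator. Their assumptions are kept: a $C^2$ distribution function on $[0,1]$, regularly varying stepsizes and orders (the orders up to rounding), and an asymptotic lower bound on the stepsize. Each cumulant of the normalized error satisfies its own linear recursion. A single passage to the limit yields both parts of the theorem and the convergence of all moments.

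**Key words:** Distribution function; Stochastic approximation; Bernstein polynomial; Cumulants.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations in $[0,1]$ with distribution function $F$ and density $f$, and fix $x\in[0,1]$. Given positive integers $d_n$, smooth the indicator of $\{X_n\le x\}$ into

$$Z_n(x)=\sum_{k=0}^{d_n}\mathbb I\Big\{X_n\le \frac{k}{d_n}\Big\}\binom{d_n}{k}x^k(1-x)^{d_n-k}.$$

This is the Bernstein smoothing of Vitale (1975) and Babu et al. (2002). Jmaei and Slaoui (n.d.) combine it with the scheme of Robbins and Monro (1951), and estimate $F(x)$ by

$$F_n(x)=(1-\gamma_n)F_{n-1}(x)+\gamma_nZ_n(x), \tag{1}$$

where the stepsizes $\gamma_n$ are positive. They start from $F_0(x)=0$; here any nonrandom starting value is allowed. Their Theorem 1 gives the limit law of the normalized error, which is Gaussian or constant according to the balance between stepsize and order.

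Their note states the theorem without proof. The established route to such results, as in Mokkadem et al. (2009) for kernel density estimators, has three stages. One solves the recursion and evaluates weighted sums involving $\prod_{k\le n}(1-\gamma_k)$. One then finds the bias and variance in several ranges of the parameters. Finally, one checks the hypotheses of a central limit theorem for triangular arrays. We take this route as the point of comparison, having been unable to consult the journal article on the estimator (1) by Jmaei et al. (2017).

The purpose of this paper is to replace the three stages by one identity. The two terms on the right of (1) are independent, so their cumulants add. After normalization, the cumulant of order $j$ therefore obeys a scalar recursion in which no other order appears, and its limit can be read from the coefficients. Order 1 gives the bias, order 2 gives the variance, and the higher orders vanish in the limit. The only limit theorem quoted, beyond bounded convergence, is the method of moments.

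The ingredients are classical, as is the idea of proving normality through vanishing higher cumulants (see, for example, Janson (1988)). The closest precedent is Chung (1954), who obtained asymptotic normality for the Robbins–Monro procedure from recursions for its moments. Those recursions link different orders and require an induction, which cumulants avoid in the linear setting (1). Fabian (1968) also works with the recursion for the normalized error, using characteristic functions. Haque et al. (2026) obtain quantitative Gaussian approximations for such recursions by Stein's method.

## 2 Assumptions and Notations

*Definition* 1 (Galambos and Seneta (1973)). For $\rho\in\mathbb R$, the class $\mathcal{GS}(\rho)$ consists of the positive deterministic sequences $(v_n)$ for which $n[1-v_{n-1}/v_n]\to\rho$.

Equivalently, $\log(v_n/v_{n-1})=(\rho+o(1))/n$. It follows that $(v_n^t)\in\mathcal{GS}(t\rho)$ for real $t$ and, by summation, that

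$$\log v_n/\log n\to\rho. \tag{2}$$

The assumptions are those of Jmaei and Slaoui:

(A1) $F$ is twice continuously differentiable on $[0,1]$.

(A2) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $1/2<\alpha\le1$.

(A3) $(m_n)\in\mathcal{GS}(a)$ with $0<a<1$, and the orders satisfy $d_n/m_n\to1$.

(A4) $n\gamma_n$ has a limit, possibly infinite, which exceeds $\min(a,(2\alpha+a)/4)$.

Jmaei and Slaoui write $m_n$ for the order itself, but some rounding has to be understood. Indeed, an integer sequence in $\mathcal{GS}(a)$ with $a>0$ is eventually strictly increasing, which contradicts (2) when $a<1$. The form of (A3) above covers every rounding, such as $d_n=\lceil m_n\rceil$.

By (2), $\gamma_n\to0$ and $d_n\to\infty$. By (A4), $\sum\gamma_n=\infty$. We write

$$\xi=\lim_{n\to\infty}\frac1{n\gamma_n}<\infty,\qquad b(x)=\frac{x(1-x)f'(x)}2,\qquad \sigma^2(x)=F(x)[1-F(x)],\qquad Y_n=Z_n(x)-F(x).$$

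The cumulants $\kappa_j(W)$ of a bounded or Gaussian variable $W$ are defined by $\log\mathbb E e^{tW}=\sum_{j\ge1}\kappa_j(W)t^j/j!$ for small $t$. Thus $\kappa_1$ is the mean and $\kappa_2$ is the variance. For a Gaussian law, including the point mass $\mathcal N(\mu,0)$, all other cumulants are zero. The moment of order $j$ is a universal polynomial in the first $j$ cumulants, and conversely. For independent $V,W$ and real $u,v$, the definition gives

$$\kappa_j(uV+vW)=u^j\kappa_j(V)+v^j\kappa_j(W). \tag{3}$$

We use the *method of moments* in the following form (Billingsley (1995), Theorems 30.1 and 30.2): if $G$ is Gaussian and $\mathbb E U_n^j\to\mathbb E G^j$ for every integer $j\ge1$, then $U_n\to G$ in distribution.

## 3 Main Results

The proposition below treats both normalizations of the error at once.

*Proposition* 1 (Cumulants of the normalized error).
Assume (A1)–(A4). Let $(r_n)\in\mathcal{GS}(\rho)$ be such that

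$$r_n/m_n\to p<\infty\qquad\text{and}\qquad\gamma_nr_n^2\to s<\infty.$$

Then $\lambda=1-\rho\xi$ is positive, and $U_n=r_n(F_n(x)-F(x))$ satisfies

$$\kappa_1(U_n)\to\frac{p\,b(x)}{\lambda},\qquad \kappa_2(U_n)\to\frac{s\,\sigma^2(x)}{2\lambda},\qquad \kappa_j(U_n)\to0\quad(j\ge3).$$

Two choices of $(r_n)$ give the theorem of Jmaei and Slaoui, together with an additional conclusion on moments.

*Theorem* 1 (Weak pointwise convergence rate).
Assume (A1)–(A4), and let $x\in[0,1]$.

1. When $\gamma_n^{-1/2}m_n^{-1}$ has a finite limit $c\ge0$,
$$\gamma_n^{-1/2}(F_n(x)-F(x))\xrightarrow{\mathcal D}\mathcal N\Big(\frac{c\,b(x)}{1-a\xi},\ \frac{\sigma^2(x)}{2-\alpha\xi}\Big).$$

2. When $\gamma_n^{-1/2}m_n^{-1}\to\infty$,
$$m_n(F_n(x)-F(x))\xrightarrow{\mathbb P}\frac{b(x)}{1-a\xi}.$$

In both cases, every moment converges to the corresponding moment of the limit.

For $c=0$, the mean in Part 1 is read as $0$. This convention is needed because the assumptions then allow $a\xi=1$.

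## 4 Proofs

### 4.1 Two elementary lemmas

The first lemma is a version of the one in Chung (1954). It plays the role of Lemma 2 in Mokkadem et al. (2009).

*Lemma* 1. Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that real sequences satisfy

$$u_n=(1-\theta_n\gamma_n)u_{n-1}+\gamma_n\beta_n,\qquad \theta_n\to\theta\in\,]0,\infty[,\qquad\beta_n\to\beta\in\mathbb R.$$

Then $u_n\to\beta/\theta$.

*Proof.* Put $\ell=\beta/\theta$ and fix $\varepsilon>0$. For all large $n$ we have $0<\theta_n\gamma_n<1$ and $|\beta_n-\theta_n\ell|\le\theta_n\varepsilon$. Since $u_n-\ell=(1-\theta_n\gamma_n)(u_{n-1}-\ell)+\gamma_n(\beta_n-\theta_n\ell)$, this gives

$$|u_n-\ell|-\varepsilon\le(1-\theta_n\gamma_n)\big(|u_{n-1}-\ell|-\varepsilon\big).$$

As $\sum\theta_n\gamma_n=\infty$, iteration yields $\limsup|u_n-\ell|\le\varepsilon$. ∎

The second lemma concerns a single observation. Its first limit is the formula of Voronovskaya (1932), with the usual probabilistic proof. Its second is the leading term of the variance computed by Leblanc (2012).

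*Lemma* 2. Under (A1) and (A3), $m_n\mathbb EY_n\to b(x)$ and $\operatorname{Var}Y_n\to\sigma^2(x)$.

*Proof.* Let $S_n$ and $S_n'$ be independent, each the average of $d_n$ independent Bernoulli variables with parameter $x$. The definition of $Z_n(x)$ gives

$$\mathbb EZ_n(x)=\mathbb EF(S_n),\qquad \mathbb E[Z_n(x)^2]=\mathbb EF(\min(S_n,S_n')).$$

Expanding powers of a sum of independent centered variables bounded by 1, we get

$$\mathbb ES_n=x,\qquad \mathbb E(S_n-x)^2=\frac{x(1-x)}{d_n},\qquad \mathbb E(S_n-x)^4\le\frac3{d_n^2}.$$

In particular, $S_n$ and $S_n'$ tend to $x$ in probability. By bounded convergence, the first two moments of $Z_n(x)$ both tend to $F(x)$, so $\operatorname{Var}Y_n\to\sigma^2(x)$.

For the mean, Taylor's formula gives

$$F(u)=F(x)+f(x)(u-x)+\big[\tfrac12f'(x)+\eta(u)\big](u-x)^2,$$

where $\eta$ is continuous on $[0,1]$ and $\eta(x)=0$. By Cauchy–Schwarz and bounded convergence,

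$$|d_n\mathbb EY_n-b(x)|=d_n\big|\mathbb E[\eta(S_n)(S_n-x)^2]\big|\le\big(3\,\mathbb E[\eta(S_n)^2]\big)^{1/2}\to0.$$

Since $d_n/m_n\to1$, the lemma follows. ∎

### 4.2 Proof of Proposition 1

The sequences $r_n/m_n$ and $\gamma_nr_n^2$ are bounded, so (2) gives $\rho\le\min(a,\alpha/2)$. By (A4), $\rho<\lim n\gamma_n$, and hence $\lambda>0$.

For $n\ge2$, put $q_n=(1-\gamma_n)r_n/r_{n-1}$. Then (1) reads $U_n=q_nU_{n-1}+\gamma_nr_nY_n$. The variables $U_{n-1}$ and $Y_n$ are bounded and independent, so (3) gives, for each $j\ge1$,

$$\kappa_j(U_n)=q_n^{\,j}\,\kappa_j(U_{n-1})+\gamma_n\beta_{j,n},\qquad \beta_{j,n}=\gamma_n^{j-1}r_n^{\,j}\,\kappa_j(Y_n). \tag{4}$$

We have $r_n/r_{n-1}=1+(\rho+o(1))/n=1+(\rho\xi+o(1))\gamma_n$. As $\gamma_n\to0$, it follows for fixed $j$ that

$$q_n^{\,j}=1-(j\lambda+o(1))\gamma_n.$$

Since $|Y_n|\le1$, each sequence $(\kappa_j(Y_n))_n$ is bounded. Together with Lemma 2, this gives

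$$\begin{aligned}
\beta_{1,n}&=(r_n/m_n)\,m_n\mathbb EY_n\to p\,b(x),\\
\beta_{2,n}&=\gamma_nr_n^2\operatorname{Var}Y_n\to s\,\sigma^2(x),\\
\beta_{j,n}&=\gamma_n^{j/2-1}(\gamma_nr_n^2)^{j/2}\,\kappa_j(Y_n)\to0\qquad(j\ge3).
\end{aligned}$$

Lemma 1, applied to (4) with $\theta=j\lambda$, shows that $\kappa_j(U_n)\to(j\lambda)^{-1}\lim_n\beta_{j,n}$. ∎

### 4.3 Proof of Theorem 1

The limits in Proposition 1 are the cumulants of $\mathcal N\big(p\,b(x)/\lambda,\ s\,\sigma^2(x)/(2\lambda)\big)$. Hence all moments of $U_n$ converge to those of this law, and $U_n$ converges to it in distribution.

For Part 1, take $r_n=\gamma_n^{-1/2}$. Then $(\rho,p,s)=(\alpha/2,c,1)$ and $2\lambda=2-\alpha\xi$. If $c=0$, the limiting mean is $0$. If $c>0$, then (2) forces $a=\alpha/2$, so $\lambda=1-a\xi$.

For Part 2, take $r_n=m_n$. Then $(\rho,p,s)=(a,1,0)$ and the limit is the constant $b(x)/(1-a\xi)$, so the convergence holds in probability. ∎

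## 5 Conclusion

Under (A1)–(A4), both parts of the theorem of Jmaei and Slaoui follow from the identity (4). The proof needs no explicit solution of (1), no division into bias and variance regimes, no characteristic function estimate, and no central limit theorem for arrays. Points where $\sigma^2(x)=0$ require no separate treatment, and convergence of all moments comes from the same computation.

The proof also avoids the variance term of order $\gamma_nm_n^{-1/2}$ in Proposition 1 of Jmaei and Slaoui. The nonrecursive counterpart of that term rests on a finer binomial estimate of Leblanc (2012), whose constant was later corrected (see Ouimet (2021), Remark 2). That term and the associated expansion of the mean integrated squared error are separate statements, and are not claimed here.

## References

Babu, G. J., Canty, A. J. and Chaubey, Y. P. (2002), 'Application of Bernstein polynomials for smooth estimation of a distribution and density function', *Journal of Statistical Planning and Inference*, **105**, 377–392.

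Billingsley, P. (1995), *Probability and Measure*, 3rd edition, Wiley, New York.

Chung, K. L. (1954), 'On a stochastic approximation method', *Annals of Mathematical Statistics*, **25**, 463–483.

Fabian, V. (1968), 'On asymptotic normality in stochastic approximation', *Annals of Mathematical Statistics*, **39**, 1327–1332.

Galambos, J. and Seneta, E. (1973), 'Regularly varying sequences', *Proceedings of the American Mathematical Society*, **41**, 110–116.

Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026), 'How accurately can a Gaussian approximate stochastic approximation iterates?', arXiv:2602.13906.

Janson, S. (1988), 'Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs', *Annals of Probability*, **16**, 305–312.

Jmaei, A. and Slaoui, Y. (n.d.), 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', note, Université de Poitiers.

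Jmaei, A., Slaoui, Y. and Dellagi, W. (2017), 'Recursive distribution estimator defined by stochastic approximation method using Bernstein polynomials', *Journal of Nonparametric Statistics*, **29**, 792–805.

Leblanc, A. (2012), 'On estimating distribution functions using Bernstein polynomials', *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), 'The stochastic approximation method for the estimation of a multivariate probability density', *Journal of Statistical Planning and Inference*, **139**, 2459–2478.

Ouimet, F. (2021), 'Asymptotic properties of Bernstein estimators on the simplex', *Journal of Multivariate Analysis*, **185**, 104784; arXiv:2002.07758.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics*, **22**, 400–407.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.

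Voronovskaya, E. (1932), 'Détermination de la forme asymptotique d'approximation des fonctions par les polynômes de M. Bernstein', *Doklady Akademii Nauk SSSR*, 79–85.
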